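# THE PRICE OF CHOOSING A MULTINOMIAL LOGISTIC MODEL AFTER SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** An A-optimal subsample for a categorical response is tuned to one link, one order of the categories, and one set of partial proportional odds restrictions. We ask how much efficiency must be lost when these are chosen after sampling. For $J\ge3$ categories and $q$ covariates, we construct a single Poisson design from the conditional category probabilities. As the sampling fraction tends to zero, its asymptotic mean squared error is at most $q(J-1)^2$ times the A-optimal value in every correctly specified model, over the four standard links, all $J!$ orders, and all restrictions. The coefficient of $q$ is sharp for even $J$: when $q>\binom J2$, no design can guarantee a factor below $\{q-\binom J2\}(J-1)^2$. The corresponding coefficient is $J-1$ for the baseline-category and adjacent-categories links, and $\binom J2$ for each of the other two. For odd $J$, all these coefficients are determined to within $1/8$. When only the link is left open, the worst-case factor is exactly four, whereas a design planned under a wrong link can lose an unbounded factor.

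*Key words and phrases:* Categorical data; Lower bound; Model-robust design; Partial proportional odds; Poisson subsampling.

## 1. Introduction

When a data set is too large to be analyzed repeatedly, it is natural to draw one subsample and do the modeling on it. The best subsample, however, depends on the model that will be fitted. Optimal subsampling probabilities were derived for logistic regression by Wang et al. (2018) and for softmax regression by Yao and Wang (2019). Related response-dependent schemes appear in Fithian and Hastie (2014), Han et al. (2020) and, for ordinal outcomes, Nam et al. (2026).

Ye, Yu and Ai, henceforth YYA, obtained the A-optimal Poisson design for multinomial logistic models with four links under partial proportional odds (Peterson and Harrell, 1990). Their design requires three decisions before sampling: the link, the order of the categories, and the covariates that enter each logit. Even the order is sometimes selected from the data (Wang and Yang, 2025). Theorem 5 of YYA shows that a wrong decision at the sampling step preserves root-$n$ consistency if the final model is correct. They note that the variance is then inflated, but do not say by how much, or how much of the inflation a better design could avoid.

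The closest remedy known to us is that of Mahendran et al. (2023), who average the optimal probabilities of several candidate generalized linear models. The immediate guarantee for an equally weighted average is a factor equal to the number of candidates. Here that number is factorial in the number $J$ of categories and exponential in the number $q$ of covariates. Yao et al. (2023) remove the dependence on the identifiability constraint within softmax regression.

A second tool is sensitivity sampling (Langberg and Schulman, 2010), which serves a whole linear space of functions at a cost equal to its dimension. See Dasgupta et al. (2009), Cohen and Peng (2015) and, for logistic loss, Mai et al. (2021). Applied to scores, it gives the factor $q(J-1)$ for one link and one order. But the cumulative and continuation-ratio score spaces change with the order, and adding these bounds over orders costs a factor $J!$.

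This paper makes three contributions. In each, the model finally fitted is correctly specified. First, we construct one design that loses at most $q(J-1)^2$ for all links, orders and restrictions together, however imbalanced the categories are. Second, we show that the coefficient $(J-1)^2$ cannot be reduced for even $J$, and cannot be reduced by more than $1/8$ for odd $J$. We do the same for each link separately. Some of these lower bounds extend to all regular estimators. Third, when only the link is open, we show that the best possible guarantee is exactly four, and that the inflation allowed by Theorem 5 of YYA is unbounded for every pair of distinct links.

Section 2 defines the models and the price. Section 3 gives the design and the lower bounds. Section 4 treats approximate category probabilities. Section 5 considers wrong links and other estimators, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

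## 2. Preliminaries

### 2.1 Multinomial Logistic Models

The full data are $N$ independent copies of $(x,y)\sim P$, with $x\in\mathbb R^q$, $y\in\{1,\dots,J\}$ and $J\ge3$. Intercepts and dummy variables count among the $q$ coordinates. Write $\pi_j=P(y=j\mid x)$.

**Assumption 1.** $E\|x\|<\infty$, and $\pi_j>0$ almost surely for every $j$.

A *model* $m$ consists of an order of the categories, a link, and subvectors $x_{(0)},\dots,x_{(J-1)}$ of $x$, which we call its *restrictions*. Label the categories in the chosen order, and put $F_j=\pi_1+\dots+\pi_j$ and $G_j=\pi_j+\dots+\pi_J$. The model states that $\eta_j=x_{(0)}^T\beta_0+x_{(j)}^T\beta_j$ for $j<J$, where

$$
\eta_j=\begin{cases}
\log(\pi_j/\pi_J), & \text{baseline-category},\\
\log(\pi_j/\pi_{j+1}), & \text{adjacent-categories},\\
\log(\pi_j/G_{j+1}), & \text{continuation-ratio},\\
\log(F_j/G_{j+1}), & \text{cumulative}.
\end{cases}
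$$

We call $m$ *correct* for $P$ if it holds at some $\beta$ at which its score $u_m$ has a finite nonsingular covariance matrix. Its influence function is then $\phi_m=\{E(u_mu_m^T)\}^{-1}u_m$.

Many models can be correct at once. For example, if $\pi$ depends only on a factor whose indicators are in $x$, then every link and every order is correct, whichever further covariates are added in an identifiable way. No pilot sample can then tell the planner which model will be fitted.

### 2.2 Poisson Subsampling and the Price of an Open Model

Let $\alpha=n/N$ be the sampling fraction. A *design* is a function $p(x,y)\in[0,1]$ with $Ep\le\alpha$. Observations are kept independently with probabilities $p(x_i,y_i)$, and the log-likelihood is weighted by $1/p$. Theorem 1 of YYA gives the asymptotic mean squared error (AMSE) of the resulting estimator about the full-data estimator. Its population form is $V_m(p)/N$, where

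$$
V_m(p)=E\{\|\phi_m\|^2(1/p-1)\}.
$$

We take $V_m$ as the design criterion, with the convention $0/0=0$.

Put $B_m=(E\|\phi_m\|)^2/\alpha$. The Cauchy–Schwarz inequality and the choice $p=\min(1,\alpha\|\phi_m\|/E\|\phi_m\|)$ give

$$
B_m-E\|\phi_m\|^2\le\inf_pV_m(p)\le B_m .
$$

Thus $B_m$ is the A-optimal value up to a relative error $O(\alpha)$. We define the *loss* of $p$ in model $m$ as $L_m(p)=V_m(p)/B_m$. The *price* of a family $\mathcal M$ is

$$
\Lambda(\mathcal M)=\sup_P\ \limsup_{\alpha\to0}\ \inf_p\ \max_{m\in\mathcal M\text{ correct for }P}L_m(p).
$$

The supremum is over distributions satisfying Assumption 1 for which some member of $\mathcal M$ is correct. This is a standardized minimax criterion in the spirit of Dette (1997). The design may depend on $P$, so lower bounds on $\Lambda$ hold even with a perfect pilot.

## 3. A Common Design and its Optimality

We study the five families in Table 1. Each contains all choices of restrictions.

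**Table 1.** The families, their coefficients $c_i$, and the numbers $K_i$ of strata used in the lower bounds.

| Family | Links | Orders | $c_i$ | $K_i$ |
|---|---|---|---|---|
| $\mathcal M_1$ | any one of the four | one | $J-1$ | $J-1$ |
| $\mathcal M_2$ | baseline-category and adjacent-categories | all | $J-1$ | $J-1$ |
| $\mathcal M_3$ | continuation-ratio | all | $\binom J2$ | $\binom J2$ |
| $\mathcal M_4$ | cumulative | all | $\binom J2$ | $J-1$ |
| $\mathcal M_5$ | all four | all | $(J-1)^2$ | $\binom J2$ |

The construction starts from a standard consequence of Auerbach's lemma.

**Lemma 1.** *Let $\mathcal F$ be a linear space of integrable functions of dimension at most $k$. There is a function $s\ge0$ with $Es\le k$ such that $|f|\le s\,E|f|$ almost surely for each $f\in\mathcal F$.*

We call $s$ an *envelope* of $\mathcal F$. Below, a linear function always means a function $x\mapsto a^Tx$.

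For each pair $j\ne k$, put $\omega_{jk}=\pi_j\pi_k/(\pi_j+\pi_k)$. Let $s_{jk}=s_{kj}$ be an envelope of $\{\omega_{jk}b:b\text{ linear}\}$, so that $Es_{jk}\le q$. Let $s_0(x,y)$ be an envelope of the softmax score space

$$
\mathcal F_0=\Big\{a_y(x)-\sum_k\pi_ka_k(x):\ a_1,\dots,a_J\text{ linear}\Big\},
$$

so that $Es_0\le q(J-1)$. Define the following functions of $x$:

$$
r_y=\frac12\sum_{k\ne y}s_{yk},\qquad t_y=\pi_ys_0(x,y),\qquad z_y=\min(r_y,t_y), \tag{3.1}
$$

$$
\theta=\min\Big(\frac12\sum_yz_y,\ \sum_yz_y-\max_yz_y\Big). \tag{3.2}
$$

None of them depends on a link or an order. Set

$$
g^{(2)}_y=t_y,\qquad g^{(3)}_y=r_y,\qquad g^{(4)}_y=\theta,\qquad g^{(5)}_y=\max(r_y,\theta).
$$

For $\mathcal M_1$, set $g^{(1)}_y=\pi_ys(x,y)$, where $s$ is an envelope of the span of the $q(J-1)$ functions $x_l\,\partial\log\pi_y/\partial\eta_j$ for the given link and order.

**Theorem 1.** *Suppose Assumption 1 holds. For $i=1,\dots,5$ and every $\alpha\in(0,1)$,*

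$$
p(x,y)=\min\Big\{1,\ \frac{\alpha\,g^{(i)}_y(x)}{qc_i\,\pi_y(x)}\Big\} \tag{3.3}
$$

*is a design, and $L_m(p)\le qc_i$ for every $m\in\mathcal M_i$ that is correct for $P$.*

**Remark 1.** Before truncation, $g_y(x)$ is proportional to the expected number of sampled observations of category $y$ per unit of covariate probability at $x$. The function $r$ combines one balanced case-control design for each pair of categories. The function $\theta$ takes equal numbers from all categories at each $x$. The two overlap, which is why their maximum costs $q(J-1)^2$ rather than $2q\binom J2$.

The next theorem shows how little Theorem 1 can be improved.

**Theorem 2.** *Let $q>K_i$. If $i\le3$ or $J$ is even, then*

$$
(q-K_i)\,c_i\le\Lambda(\mathcal M_i)\le q\,c_i .
$$

*If $i\in\{4,5\}$ and $J$ is odd, the same holds with $c_i-1/8$ in place of $c_i$ on the left. The lower bounds are approached by distributions with finite support.*

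In particular, $\Lambda(\mathcal M_5)/q\to(J-1)^2$ as $q\to\infty$ for every even $J$. To leading order in $q$, an open order adds nothing to the price for the baseline-category and adjacent-categories links. It multiplies the price by about $J/2$ for each of the other two.

**Remark 2.** The two occurrences of $\binom J2$ have different causes. A continuation-ratio model can isolate any pair of categories, and each pair may be informative in a different stratum. For the cumulative link, $J-1$ strata suffice. Its score concentrates on the two categories next to a cut, however rare they are, so each stratum must supply about $J/2$ disjoint pairs.

**Remark 3.** The gap between $q-K_i$ and $q$ consists of the stratum indicators that make the competing models correct at the same time. If stratum effects are instead supplied as known offsets and not counted in $q$, the same proofs give Theorem 2 with $K_i=0$ for all $q\ge1$.

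## 4. Practical Implementation

The design (3.3) involves the unknown $\pi$. Suppose a pilot fit supplies a probability function $\tilde\pi$, which we treat as fixed. It need not belong to any of the candidate models.

**Algorithm 1: One subsample for all models**

1. Input $\alpha$, $\tilde\pi$, and a bound $\gamma\ge1$ on the multiplicative error of $\tilde\pi$.
2. Compute the envelopes $s_{jk}$ and $s_0$ under the law of $x$, with $\tilde\pi$ in place of $\pi$.
3. Form $\tilde r_y$ and $\tilde\theta$ by (3.1) and (3.2).
4. Keep each observation independently with probability
$$
\tilde p(x,y)=\min\Big\{1,\ \frac{\alpha\max(\tilde r_y,\tilde\theta)}{\gamma\,q(J-1)^2\,\tilde\pi_y}\Big\}.
$$
5. Fit the desired models by maximum likelihood with weights $1/\tilde p$.

**Theorem 3.** *Suppose Assumption 1 holds and $\gamma^{-1}\le\tilde\pi_y/\pi_y\le\gamma$ almost surely for all $y$. Then $\tilde p$ is a design, and $L_m(\tilde p)\le\gamma^4q(J-1)^2$ for every $m\in\mathcal M_5$ that is correct for $P$.*

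**Remark 4.** Conditionally on the covariates, the law of $x$ is their empirical distribution. Rescaled $\ell_1$ Lewis weights are then envelopes, and they can be approximated by the iteration of Cohen and Peng (2015). Step 2 needs these weights for $\binom J2$ matrices of size $N\times q$ and one of size $NJ\times q(J-1)$. No models or orders are enumerated.

The normal limit in YYA also requires probabilities bounded below by a multiple of $\alpha$. Mixing with the uniform design with weight $\rho\in(0,1)$ before truncation ensures this, and multiplies our upper bounds by at most $1/(1-\rho)$.

## 5. Discussions on Robustness

### 5.1 Sampling under a Wrong Link

Suppose now that the order and the restrictions are fixed. Let $\mathcal M_0$ consist of the four models that differ only in the link. The population form of the shrinkage design (4.10) of YYA, planned under $m'$, is

$$
p_{m',\rho}=\min\Big[1,\ \alpha\Big\{(1-\rho)\frac{\|\phi_{m'}\|}{E\|\phi_{m'}\|}+\rho\Big\}\Big].
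$$

If $m'$ is misspecified, $\phi_{m'}$ is its score multiplied by the inverse of the negative expected Hessian, both evaluated at the maximizer of its expected log-likelihood.

**Theorem 4.** *Every such family satisfies $\Lambda(\mathcal M_0)\le4$. For every $J\ge3$ there are restrictions with $q=5$ for which the following hold.*

*(i) $\Lambda(\mathcal M_0)=4$.*

*(ii) For any distinct $m,m'\in\mathcal M_0$ and any $C<\infty$, there is a finitely supported $P$ satisfying Assumption 1 under which $m$ is correct, $m'$ is misspecified, and $L_m(p_{m',\rho})>C$ for all $\rho\in[0,1]$ and all sufficiently small $\alpha$.*

Hence no link is a safe default for planning, with or without shrinkage. Averaging the four optimal designs, in the manner of Mahendran et al. (2023), has the best guarantee that holds for all restrictions.

### 5.2 Other Estimators

Weighted likelihood is not always the most efficient way to use a subsample. For the first three families, changing the estimator does not remove the price.

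**Theorem 5.** *Let $i\le3$, $q>K_i$ and $\xi>0$. There are $\alpha\in(0,1)$ and a finitely supported $P$ satisfying Assumption 1 such that, for every fixed design $p$, some correct $m\in\mathcal M_i$ has the following two properties.*

*(i) For every regular estimator $\hat\beta$ based on the subsample, the limit law of $\sqrt N(\hat\beta-\beta)$ has second moment at least $\{(q-K_i)c_i-\xi\}B_m$.*

*(ii) For the weighted estimator under the design optimal for $m$, this second moment is at most $(1+\xi)B_m$.*

Since $\mathcal M_3\subset\mathcal M_5$, a factor of order $qJ^2$ is unavoidable for regular estimators once $q\ge J^2$.

## 6. Conclusion

One subsample can serve every correct multinomial logistic model at a factor of at most $q(J-1)^2$ in AMSE. The coefficient of $q$ is exact for even $J$ and within $1/8$ for odd $J$. Its quadratic growth in $J$ comes from leaving the order open under the cumulative or continuation-ratio link.

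These are worst-case statements. Our examples have strongly imbalanced strata and covariates on a small scale, and the price for a particular data set may be much lower. We have not determined the price for $q\le K_i$ without offsets. Nor have we treated a misspecified final model, or sequential designs.

## Supplementary Material

### S1. Scores

With the categories labeled in the order of the model, let $w_j=\partial\log\pi_y/\partial\eta_j$. Differentiation gives

$$
w_j=\begin{cases}
\mathbb I(y=j)-\pi_j, & \text{baseline-category},\\
\mathbb I(y\le j)-F_j, & \text{adjacent-categories},\\
\mathbb I(y=j)-(\pi_j/G_j)\,\mathbb I(y\ge j), & \text{continuation-ratio},\\
F_j(1-F_j)\{\mathbb I(y=j)-\mathbb I(y=j+1)\}/\pi_y, & \text{cumulative}.
\end{cases} \tag{S.1}
$$

In each case $E(w_j\mid x)=0$ and $E(|w_j|\mid x)\le1/2$. If $m$ is correct, these formulas involve the true $\pi$, and every coordinate of $\phi_m$ has the form

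$$
f=\sum_{j<J}b_j(x)\,w_j,\qquad b_j\text{ linear}. \tag{S.2}
$$

For the first two links, $f\in\mathcal F_0$, whatever the order.

For $f$ of the form (S.2), or in $\mathcal F_0$, define

$$
\mu_y=\pi_yf(x,y),\qquad T=\sum_y|\mu_y| .
$$

Then $\sum_y\mu_y=0$ and $ET=E|f|$. We say that nonnegative functions $g=(g_y(x))_{y\le J}$ *cover* $f$ if

$$
E\sum_y\mu_y^2/g_y\le(ET)^2 .
$$

This holds in particular if $|\mu_y|\le g_y\,ET$ for all $y$. It is preserved when $g$ is increased.

### S2. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Among bases $f_1,f_2,\dots$ of $\mathcal F$ with $E|f_l|=1$, choose one that maximizes the absolute determinant relative to a fixed basis. By Cramer's rule, each coefficient of any $f$ in the chosen basis is at most $E|f|$ in absolute value. Take $s=\sum_l|f_l|$. ∎

**Proof of Theorem 1.**

*Step 1: reduction.* Suppose that $E\sum_yg_y\le C$ and that $g$ covers each coordinate $\phi_{m,l}$ of $\phi_m$. Let $p=\min\{1,\alpha g_y/(C\pi_y)\}$. Then $Ep\le\alpha$ and $1/p-1\le C\pi_y/(\alpha g_y)$. Therefore

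$$
V_m(p)\le\frac C\alpha\sum_l(E|\phi_{m,l}|)^2\le\frac C\alpha(E\|\phi_m\|)^2=CB_m,
$$

where the second inequality is Jensen's inequality for the vector $(|\phi_{m,l}|)_l$. It remains to verify the covering property and the bound on $E\sum_yg_y$. For $\mathcal M_1$ and $\mathcal M_2$, both follow directly from Lemma 1.

*Step 2: $r$ covers the three non-cumulative links.* We use the following fact. If the numbers $d_1,\dots,d_J$ lie in an interval of length one, then

$$
\Big|\sum_yd_y\mu_y\Big|\le T/2. \tag{S.3}
$$

To see this, subtract the midpoint of the interval and use $\sum_y\mu_y=0$.

We claim that $\mu_y=\sum_{k\ne y}\mu_{yk}$, where $\mu_{jk}=-\mu_{kj}$, and that for each pair there is a linear $b$ with

$$
|\mu_{jk}|\le\omega_{jk}|b|\le T/2. \tag{S.4}
$$

For $f\in\mathcal F_0$, take $b=a_j-a_k$ and $\mu_{jk}=\pi_j\pi_kb$. The first inequality holds because $\pi_j+\pi_k\le1$. The second follows from (S.3), since

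$$
\omega_{jk}b=\frac{\pi_k\mu_j-\pi_j\mu_k}{\pi_j+\pi_k}.
$$

For the continuation-ratio link and $j<k$, take $b=b_j$ and $\mu_{jk}=b_j\pi_j\pi_k/G_j$. The decomposition of $\mu_y$ follows from (S.1). Since $\pi_k\le G_{j+1}$ and $G_j=\pi_j+G_{j+1}$,

$$
\pi_j\pi_k/G_j\le\omega_{jk}\le\pi_jG_{j+1}/G_j .
$$

The $w_j$ are orthogonal given $x$, because for $l<j$ the function $w_l$ is constant on $\{y\ge j\}$, outside which $w_j$ vanishes. Hence

$$
\sum_y\mu_yw_j(x,y)=b_jE(w_j^2\mid x)=b_j\pi_jG_{j+1}/G_j .
$$

The values of $w_j$ lie in an interval of length one, so (S.3) completes the proof of (S.4).

By the definition of $s_{jk}$,

$$
\omega_{jk}|b|\le s_{jk}E(\omega_{jk}|b|)\quad\text{for all linear }b. \tag{S.5}
$$

Together, (S.4) and (S.5) give $|\mu_{jk}|\le s_{jk}ET/2$, and so $|\mu_y|\le r_yET$. Also $E\sum_yr_y=\sum_{j<k}Es_{jk}\le q\binom J2$. This settles $\mathcal M_3$.

*Step 3: a bound for cuts.* For $S\subset\{1,\dots,J\}$, put $\pi_S=\sum_{j\in S}\pi_j$ and $\omega_S=\pi_S(1-\pi_S)$. For linear $b$, the function $f=b\{\mathbb I(y\in S)-\pi_S\}$ lies in $\mathcal F_0$ and has $T=2\omega_S|b|$. By Step 2 and the definition of $t_y$, it satisfies $|\mu_y|\le z_yET$.

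Thus $T\le(\sum_yz_y)ET$. Let $y^*$ maximize $z_y$. Since the $\mu_y$ sum to zero, we also have

$$
T\le2\sum_{y\ne y^*}|\mu_y|\le2\Big(\sum_yz_y-z_{y^*}\Big)ET .
$$

Hence $T\le2\theta\,ET$, that is,

$$
\omega_S|b|\le2\theta\,E(\omega_S|b|)\quad\text{for all }S\text{ and all linear }b. \tag{S.6}
$$

*Step 4: $\theta$ covers the cumulative link.* Here $\mu_y=D_y-D_{y-1}$, where $D_j=b_jF_j(1-F_j)$ and $D_0=D_J=0$. Let $H=\max_j|D_j|$. By (S.6), $H\le2\theta\,EH$.

If $|a|,|a'|\le H$ and $d=|a-a'|$, then

$$
d(2H-d)\ge H\min(d,2H-d)\ge H\,\big||a|-|a'|\big| .
$$

Apply this to consecutive terms of $D_0,\dots,D_J$ and sum. The sequence $|D_j|$ goes from $0$ to $H$ and back to $0$, so $2HT-\sum_y\mu_y^2\ge2H^2$. Since also $T\ge H$,

$$
E\sum_y\frac{\mu_y^2}{\theta}\le E\,\frac{2H(T-H)}{\theta}\le4\,EH\,(ET-EH)\le(ET)^2 .
$$

Moreover $E\theta\le\frac12E\sum_yt_y\le q(J-1)/2$, so $E(J\theta)\le q\binom J2$. This settles $\mathcal M_4$.

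*Step 5: all links.* By Steps 2 and 4, $\max(r_y,\theta)$ covers all four links in every order.

We have $\sum_y\min(z_y,\theta)=2\theta$. Indeed, if $z_{y^*}\le\frac12\sum_yz_y$, then all $z_y\le\theta$ and their sum is $2\theta$. Otherwise the $z_y$ with $y\ne y^*$ sum to $\theta$, and $z_{y^*}>\theta$. As $r_y\ge z_y$, it follows that

$$
\sum_y\max(r_y,\theta)=\sum_yr_y+J\theta-\sum_y\min(r_y,\theta)\le\sum_yr_y+(J-2)\theta .
$$

The expectation is at most $q\binom J2+q(J-1)(J-2)/2=q(J-1)^2$. ∎

### S3. Proof of Theorem 2

The upper bounds are Theorem 1. For the lower bounds, define for each event $\Omega$

$$
\lambda_m(\Omega)=\frac{E(\|\phi_m\|\mathbb I_\Omega)}{E\|\phi_m\|},\qquad A(\Omega)=\frac{E(p\,\mathbb I_\Omega)}{\alpha}.
$$

Thus $A(\Omega)$ is the share of the budget spent on $\Omega$, and the shares of disjoint events sum to at most one. For disjoint events $\Omega_k$, the Cauchy–Schwarz inequality gives

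$$
L_m(p)+\alpha\frac{E\|\phi_m\|^2}{(E\|\phi_m\|)^2}\ \ge\ \sum_k\frac{\lambda_m(\Omega_k)^2}{A(\Omega_k)}. \tag{S.7}
$$

For fixed $P$, the second term on the left tends to zero with $\alpha$ and does not depend on $p$. We write $\bar L$ for the maximum of the left side over the models constructed below.

*The distributions.* Take a set of $K$ pairs of categories, and let $Q=q-K$. Each pair $e$ names a stratum. In stratum $e$, each category outside $e$ has probability $\varepsilon$, and the two categories in $e$ share the remainder equally.

The vector $x$ consists of the $K$ stratum indicators and a vector $v\in\mathbb R^Q$ that is independent of the stratum and of $y$. One uniformly chosen coordinate of $v$ equals $\pm\delta$, with a fair sign, and the others vanish. Let $\Omega_{e,l}$ be the event that the stratum is $e$ and $v_l\ne0$. These $KQ$ events are disjoint.

We use models in which the indicators enter every logit with separate coefficients, and one covariate $v_l$ enters one logit $j$. Each such model is correct, with coefficient zero on $v_l$. By the sign symmetry, the score $v_lw_j$ is orthogonal to the other scores. Its coordinate of $\phi_m$ is therefore $v_lw_j/E(v_lw_j)^2$, which scales as $1/\delta$. The remaining coordinates do not depend on $\delta$. Hence

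$$
\lambda_m(\Omega)\to\frac{E(|v_lw_j|\,\mathbb I_\Omega)}{E|v_lw_j|}\qquad(\delta\to0). \tag{S.8}
$$

Throughout, $\delta$ is chosen small after $\varepsilon$ has been fixed.

*The families $\mathcal M_1,\mathcal M_2,\mathcal M_3$.* Give the strata equal probabilities, and attach a logit to each stratum as follows.

- For the baseline-category or continuation-ratio link with a given order, use the pairs $\{j,J\}$, $j<J$, and attach logit $j$ to $\{j,J\}$.
- For the adjacent-categories or cumulative link with a given order, use the pairs $\{j,j+1\}$, and attach logit $j$ to $\{j,j+1\}$.
- For $\mathcal M_3$, use all pairs, and attach to $e$ the last logit of an order that ends with the two categories of $e$.

Let $w$ be the function (S.1) for the logit attached to $e$. In every case $|w|\le J$ for small $\varepsilon$. In stratum $e$ we have $|w|\to1/2$ for $y\in e$. In every other stratum the conditional mean of $|w|$ is $O(\varepsilon)$. Therefore

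$$
E\Big(\frac{|v_lw|}{\delta}-\frac12\mathbb I_{\Omega_{e,l}}\Big)^2\to0\qquad(\varepsilon\to0). \tag{S.9}
$$

Given $\zeta\in(0,1)$, we can thus arrange that the model attached to $(e,l)$ has $\lambda_m(\Omega_{e,l})\ge1-\zeta$ for every $(e,l)$. By (S.7), $A(\Omega_{e,l})\ge(1-\zeta)^2/\bar L$. Summing gives $\bar L\ge(1-\zeta)^2KQ$. Let $\alpha\to0$ and then $\zeta\to0$. This proves the bounds for $\mathcal M_1$ and $\mathcal M_3$. The family $\mathcal M_2$ contains an instance of $\mathcal M_1$, so its bound follows.

*The family $\mathcal M_4$.* Let $h=\lfloor J/2\rfloor$. List the pairs $\{j,j+1\}$ as $e_1,\dots,e_{J-1}$, with $e_{J-1}=\{h,h+1\}$. Give stratum $e_k$ a probability proportional to $\tau^k$, where $\tau$ is small. Say that a set $S$ *cuts* a pair if it contains exactly one of its elements.

Fix $k$ and two categories $a\le h<b$. There is a set $S$ that cuts $e_k$ and $\{a,b\}$ but none of $e_1,\dots,e_{k-1}$. To see this, contract the edges $e_1,\dots,e_{k-1}$ of the path $1,2,\dots,J$. The edge $e_k$ does not become a loop. Neither does $\{a,b\}$, because $\{h,h+1\}$ has not been contracted. A loopless multigraph with two edges is bipartite, and we let $S$ be the side containing $a$.

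Choose an order that lists $S$ first, with $a$ last in $S$ and $b$ next. Put $v_l$ in the cumulative logit between $a$ and $b$. By (S.1), in every stratum $\pi_y|w|$ equals $\omega_S$ for $y\in\{a,b\}$ and zero otherwise. As $\varepsilon\to0$, $\omega_S$ tends to $1/4$ in the strata cut by $S$ and to zero in the others. Among the strata cut by $S$, those other than $e_k$ have total probability $O(\tau)$ times that of $e_k$.

Choose $\tau$, then $\varepsilon$, then $\delta$ small. By (S.8), $\lambda_m$ gives mass at least $(1-\zeta)/2$ to each of $\Omega_{e_k,l}\cap\{y=a\}$ and $\Omega_{e_k,l}\cap\{y=b\}$. Write $A_j=A(\Omega_{e_k,l}\cap\{y=j\})$. Then (S.7) yields

$$
\bar L\ge\frac{(1-\zeta)^2}{4}\Big(\frac1{A_a}+\frac1{A_b}\Big)\quad\text{for all }a\le h<b .
$$

Choose $a$ and $b$ with the smallest shares on their respective sides, so that $A(\Omega_{e_k,l})\ge hA_a+(J-h)A_b$. By the Cauchy–Schwarz inequality,

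$$
A(\Omega_{e_k,l})\ge\frac{(1-\zeta)^2\kappa}{\bar L},\qquad \kappa=\frac{(\sqrt h+\sqrt{J-h})^2}{4}. \tag{S.10}
$$

Summing over $k$ and $l$ and taking limits gives $\Lambda(\mathcal M_4)\ge Q(J-1)\kappa$. For even $J$, $(J-1)\kappa=\binom J2$. For odd $J$,

$$
\binom J2-(J-1)\kappa=\frac{J-1}{4(J+\sqrt{J^2-1})}<\frac18 .
$$

*The family $\mathcal M_5$.* Add the other $\binom{J-1}2$ pairs as strata, each with probability proportional to $\tau^J$. They are lighter than every $e_k$ by a factor of at least $1/\tau$, so (S.10) still holds.

To each new stratum $e$, attach a continuation-ratio logit as for $\mathcal M_3$. Its conditional mean of $|w|$ tends to $1/2$ in stratum $e$ and is at most $2\varepsilon$ elsewhere. Since $\varepsilon$ is chosen after $\tau$, we again obtain $A(\Omega_{e,l})\ge(1-\zeta)^2/\bar L$. Summing over all strata gives

$$
\Lambda(\mathcal M_5)\ge Q\Big\{(J-1)\kappa+\binom{J-1}2\Big\}.
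$$

The identity $\binom J2+\binom{J-1}2=(J-1)^2$ completes the proof. ∎

### S4. Proof of Theorem 3

Let $\tilde g_y=\max(\tilde r_y,\tilde\theta)$ and $C=q(J-1)^2$. The proofs of (S.5), (S.6) and the budget bound in Step 5 apply to any positive probability function, and so to $\tilde\pi$. In particular $E\sum_y\tilde g_y\le C$. Since $\pi_y\le\gamma\tilde\pi_y$, we get $E\tilde p\le\alpha$.

The function $ab/(a+b)$ is increasing in each argument and homogeneous of degree one. Both $\omega_{jk}$ and $\omega_S$ have this form, so each changes by a factor between $\gamma^{-1}$ and $\gamma$ when $\tilde\pi$ replaces $\pi$. Hence (S.5) and (S.6) hold for the true $\pi$, with $\gamma^2\tilde s_{jk}$ and $\gamma^2\tilde\theta$ in place of $s_{jk}$ and $\theta$.

The covering arguments in Steps 2 and 4 use the envelopes only through these two inequalities. Thus $\gamma^2\tilde g$ covers each coordinate of $\phi_m$. Finally,

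$$
\frac1{\tilde p}-1\le\frac{\gamma C\tilde\pi_y}{\alpha\tilde g_y}\le\frac{\gamma^4C\pi_y}{\alpha\,(\gamma^2\tilde g_y)},
$$

and the calculation in Step 1 gives $V_m(\tilde p)\le\gamma^4CB_m$. ∎

### S5. Proof of Theorem 4

For the upper bound, take $p=\min\{1,(\alpha/4)\sum_m\|\phi_m\|/E\|\phi_m\|\}$, with the sum over the correct models.

For the lower bounds, use three strata of the type in Section S3,

$$
e_1=\{1,J-1\},\qquad e_2=\{1,J\},\qquad e_3=\{J-1,J\},
$$

with probabilities proportional to $1$, $1$ and $\tau$. Given the stratum, let $(v_1,v_2)$ be independent of $y$. In each stratum, $v_1=\pm\delta$ with total probability $\tau$. In stratum $e_3$ only, and on a disjoint event of conditional probability $\tau$, let $v_2=\pm\delta/\tau$. Signs are fair, and both covariates vanish otherwise. The three indicators enter every logit, and $v_1,v_2$ enter logit $J-1$. All four links are correct.

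Write $w=w_{J-1}$. The two slope scores are orthogonal to each other and to the remaining scores, so the slope coordinates of $\phi_m$ are $\psi_l=v_lw/E(v_lw)^2$. As $\delta\to0$, the density of $\lambda_m$ becomes proportional to $|\psi_1|+|\psi_2|$.

Let $\varepsilon\to0$ with $\tau$ fixed. By (S.1), for each non-cumulative link, $|w|$ tends in mean square to $1/2$ on certain strata and to zero on the others. These strata are $e_1,e_3$ for the baseline-category link, $e_2,e_3$ for the adjacent-categories link, and $e_3$ for the continuation-ratio link. For these three links, $\delta E|\psi_1|\to2$.

For the cumulative link, $E(|w|\mid x)\le1/2$, while in stratum $e_2$,

$$
E(w^2\mid x)\ge\{F_{J-1}(1-F_{J-1})\}^2/\varepsilon\to\infty .
$$

Thus $\delta E|\psi_1|\to0$. For all four links, $|w|\to1/2$ in mean square on $e_3$, so $\delta E|\psi_2|\to2\tau$.

Choose $\varepsilon$ and then $\delta$ small. Each $\lambda_m$ then has mass $1-O(\tau)$ on its own event $\Omega_m$:

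| Link | $\Omega_m$ |
|---|---|
| baseline-category | stratum $e_1$ and $v_1\ne0$ |
| adjacent-categories | stratum $e_2$ and $v_1\ne0$ |
| continuation-ratio | stratum $e_3$ and $v_1\ne0$ |
| cumulative | $v_2\ne0$ |

These events are disjoint, so every design gives one of them a share of at most $1/4$. Part (i) follows from (S.7) by letting $\alpha\to0$ and then $\tau\to0$.

For (ii), note that $P(\Omega_m)\le\tau$. The share that $p_{m',\rho}$ gives to $\Omega_m$ is at most $\lambda_{m'}(\Omega_m)+P(\Omega_m)=O(\tau)$, uniformly in $\rho$. By (S.7), its loss in $m$ is at least a constant multiple of $1/\tau$ for small $\alpha$.

It remains to make $m'$ misspecified. Keep the law of $x$, and generate $y$ from model $m$ with a small coefficient $t\ne0$ on $v_1$. The support is finite, the information is nonsingular, and the log-likelihoods are concave (Pratt, 1981, for the cumulative link). By the implicit function theorem, the maximizer of the expected log-likelihood of $m'$ is smooth in $t$ near zero. Hence $\lambda_m$ and $\lambda_{m'}$ are continuous in $t$, and the bound on the loss persists for small $t$.

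Suppose $m'$ were correct along a sequence of nonzero $t\to0$. Differentiating at zero would place the $v_1$-score of $m$ in the score space of $m'$. By orthogonality, it would be a multiple of the $v_1$-score of $m'$.

This is impossible, because the four normalized measures $|v_1w|\,dP$ are distinct. For the non-cumulative links, they concentrate on stratum $e_k$ with $y\in e_k$, for $k=1,2,3$ respectively. For the cumulative link, the measure concentrates on stratum $e_2$ with $y\in\{J-1,J\}$. In each case the two categories receive about equal mass. So $m'$ is misspecified for all small $t\ne0$. ∎

### S6. Proof of Theorem 5

Use the first construction in Section S3. It has $M=(q-K_i)c_i$ models, with disjoint events $\Omega_m$ of probability $1/M$ each. Let $u=v_lw$ be the slope score of model $m$. Fix $\alpha$, and let $o(1)$ denote terms that can be made arbitrarily small, uniformly in $p$, by choosing $\varepsilon$ and then $\delta$ small. By (S.9),

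$$
\delta^2B_m=4/\alpha+o(1),\qquad \delta^2E\|\phi_m\|^2=4M+o(1).
$$

For any design, some $m$ has $E(p\,\mathbb I_{\Omega_m})\le\alpha/M$. For that model, (S.9) gives

$$
E(pu^2)\le\delta^2\{\alpha/(4M)+o(1)\}.
$$

Consider the submodel in which only this slope is unknown. Each of the $N$ units yields either its value $(x,y)$ or the outcome "not sampled". The Fisher information per unit is

$$
E(pu^2)+\frac{\{E(pu)\}^2}{1-Ep}\le\frac{E(pu^2)}{1-\alpha},
$$

by the Cauchy–Schwarz inequality.

The convolution theorem (van der Vaart, 1998, Theorem 8.8) implies that, in a smooth parametric model, the limit law of a regular estimator has second moment at least the inverse information. (If the information is zero, no regular estimator exists.) Here the inverse information is at least $\{(1-\alpha)M-o(1)\}B_m$.

Under its own optimal design, the weighted estimator has limiting second moment

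$$
\inf_pV_m(p)+E\|\phi_m\|^2\le\{1+\alpha M+o(1)\}B_m
$$

about the true parameter. Taking $\alpha<\min\{1,\xi/(2M)\}$ proves both claims. ∎

## References

Cohen, M. B. and R. Peng (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of the 47th Annual ACM Symposium on Theory of Computing*, pp. 183–192.

Dasgupta, A., P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing 38*, 2060–2078.

Dette, H. (1997). Designing experiments with respect to 'standardized' optimality criteria. *Journal of the Royal Statistical Society, Series B 59*, 97–110.

Fithian, W. and T. Hastie (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *The Annals of Statistics 42*, 1693–1724.

Han, L., K. M. Tan, T. Yang, and T. Zhang (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *The Annals of Statistics 48*, 1770–1788.

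Langberg, M. and L. J. Schulman (2010). Universal $\varepsilon$-approximators for integrals. In *Proceedings of the 21st Annual ACM-SIAM Symposium on Discrete Algorithms*, pp. 598–607.

Mahendran, A., H. Thompson, and J. M. McGree (2023). A model robust subsampling approach for generalised linear models in big data settings. *Statistical Papers 64*, 1137–1157.

Mai, T., C. Musco, and A. Rao (2021). Coresets for classification – simplified and strengthened. In *Advances in Neural Information Processing Systems 34*.

Nam, Y., N. I. Shapiro, E. P. Schmidt, W. H. Self, R. Tao, and J. S. Schildcrout (2026). Two-phase sampling designs and analysis approaches for ordinal outcomes. arXiv:2605.27330.

Peterson, B. and F. E. Harrell (1990). Partial proportional odds models for ordinal response variables. *Journal of the Royal Statistical Society, Series C 39*, 205–217.

Pratt, J. W. (1981). Concavity of the log likelihood. *Journal of the American Statistical Association 76*, 103–106.

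van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, H., R. Zhu, and P. Ma (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association 113*, 829–844.

Wang, T. and J. Yang (2025). Identifying the most appropriate order for categorical responses. *Statistica Sinica 35*.

Yao, Y. and H. Wang (2019). Optimal subsampling for softmax regression. *Statistical Papers 60*, 585–599.

Yao, Y., J. Zou, and H. Wang (2023). Model constraints independent optimal subsampling probabilities for softmax regression. *Journal of Statistical Planning and Inference 225*, 188–201.

Ye, Z., J. Yu, and M. Ai. Optimal subsampling for multinomial logistic models with big data. *Statistica Sinica*, preprint SS-2022-0277, doi:10.5705/ss.202022.0277.
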